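# Binary Signaling with Noisy Commitment as a Game: A Stackelberg Gap for Analytic Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stackelberg solution of the binary signaling game assumes that the receiver knows the signal levels exactly. We ask whether this solution is recovered when the levels are learned through vanishing Gaussian noise. In generic finite games, mixed equilibria are known to achieve such a recovery. We prove that this fails for a large class of games with an interval of actions. Suppose that actions are scalar, follower responses are unique, and the payoffs are real analytic near a unique nondegenerate Stackelberg point, from which the leader has a first-order incentive to deviate. Then, for small noise, the leader's payoff in every exact equilibrium, pure or mixed, is at least a fixed amount below the Stackelberg payoff. An example shows that analyticity cannot be weakened to infinite differentiability. For antipodal binary signaling with pilots, we determine, outside two boundary cases, exactly which priors and costs allow the Stackelberg risk to be approached. For a one-sided transmitter cost, no number of pilots supports any informative equilibrium.

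## I. INTRODUCTION

Sarıtaş, Gezici and Yüksel [1], [2] solved the Gaussian binary signaling game with subjective priors and costs under two assumptions on commitment. In their Stackelberg game the receiver sees the chosen signals before designing its test, and in their Nash game it does not. A practical receiver lies between these cases, since it estimates the signal levels from pilots.

In this paper, we ask whether the Stackelberg results extend to such a receiver as the number of pilots grows. We answer through a bound for general leader–follower games. We begin with the model and the related literature.

### A. Preliminaries

After normalizing the noise, consider the antipodal signaling problem
$$\mathcal H_0: Y=-d/2+N,\qquad \mathcal H_1: Y=d/2+N,$$
where $N\sim\mathcal N(0,1)$ and the transmitter chooses $d\in[0,D]$. For a common power limit $P$ and noise variance $\sigma^2$, $D=2\sqrt P/\sigma$ is the quantity $d_{\max}$ of [1]. Antipodal signals lose nothing in the Stackelberg game. In the game with pilots, they are an assumption.

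Let $\pi_i^t,\pi_i^r$ be the priors of the transmitter and the receiver, and let $C^t_{ji},C^r_{ji}$ be their costs of deciding $\mathcal H_j$ under $\mathcal H_i$. As in [1], put
$$\tau=\frac{\pi_0^r(C^r_{10}-C^r_{00})}{\pi_1^r(C^r_{01}-C^r_{11})},\qquad \zeta=\operatorname{sgn}(C^r_{01}-C^r_{11}),$$
$$k_0=\pi_0^t\zeta(C^t_{10}-C^t_{00})\tau^{-1/2},\qquad k_1=\pi_1^t\zeta(C^t_{01}-C^t_{11})\tau^{1/2}.$$
We assume $0<\tau<\infty$, since otherwise the receiver ignores its observation. We also exclude the boundary case $\tau=1$. Relabeling the decisions or the hypotheses preserves $k_0+k_1$ and $\ln\tau\,(k_0-k_1)$, so we take $\zeta=1$ and $\ell\triangleq\ln\tau>0$.

Before the hypothesis is realized, the transmitter draws $d$ from a distribution $\mu$. It uses this $d$ for the data symbol and for $n\ge1$ pilots $Y_j=d/2+N_j$, with independent standard normal noises. The receiver sees the pilots and $Y$, but not $d$. A sufficient statistic for the pilots is
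$$X=\frac2n\sum_j Y_j\sim\mathcal N(d,1/m),\qquad m=n/4.$$
With $\Lambda(s)=\ln\int e^{sd-(n+1)d^2/8}\mu(\mathrm dd)$, the optimal test is
$$\Lambda(mX+Y/2)-\Lambda(mX-Y/2)\ \underset{\mathcal H_0}{\overset{\mathcal H_1}{\gtrless}}\ \ell. \tag{1}$$
It compares $Y$ with a threshold $t(X)\in(0,\infty]$, which is finite unless $\mu=\delta_0$.

We measure payoffs as reductions in Bayes risk relative to always deciding $\mathcal H_0$. Let $\mathcal Q$ be the standard normal tail, $w_0=-k_0\sqrt\tau$ and $w_1=k_1/\sqrt\tau$. The payoffs of the transmitter and, up to a positive factor, of the receiver are
$$\begin{aligned}U(d,t)&=w_0\mathcal Q(t+d/2)+w_1\mathcal Q(t-d/2),\\ W(d,t)&=\mathcal Q(t-d/2)-\tau\mathcal Q(t+d/2).\end{aligned}\tag{2}$$

This is an instance of the following **noisy leader game** $\mathcal G_m$. A leader chooses $d\in[0,D]$. A follower observes $X\sim\mathcal N(d,1/m)$ and chooses $t$ in a compact interval $\mathcal T$ of the extended real line. They maximize general payoffs $U(d,t)$ and $W(d,t)$, respectively.

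Let $\phi_m$ be the $\mathcal N(0,1/m)$ density. A pair $(\mu,t(\cdot))$ is an **equilibrium** if $t(x)$ maximizes the posterior mean of $W$ for almost every $x$, and $\mu$ is supported on the maximizers of
$$u(d)=\int U(d,t(x))\,\phi_m(x-d)\,\mathrm dx .$$
Its payoff is $v=\max u$. The follower may also randomize, which we leave implicit.

We use the following conditions, where subscripts denote partial derivatives.

- **(A1)** $U$, $U_d$ and $W$ are continuous on $[0,D]\times\mathcal T$, and $W(d,\cdot)$ has a unique maximizer $T(d)$ for each $d$.
- **(A2)** $V(d)\triangleq U(d,T(d))$ has a unique maximizer $d^*$, and $t^*=T(d^*)$ is interior to $\mathcal T$. Near $(d^*,t^*)$, the payoffs are restrictions of real analytic functions, and $W_{tt}(d^*,t^*)<0$.
- **(A3)** $d^*>0$ and $U_d(d^*,t^*)<0$.

The **Stackelberg payoff** is $V^*=\max V$. Condition (A3) says that the leader would gain to first order by lowering $d$ unnoticed. The opposite direction is covered by reflecting $[0,D]$.

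### B. Related Literature

Bagwell [3] observed that noise with full support makes the follower ignore its observation in every pure equilibrium. Van Damme and Hurkens [4] showed that, in generic finite games, a mixed equilibrium nevertheless converges to the Stackelberg outcome as the noise vanishes. Güth, Kirchsteiger and Ritzberger [5] extended this to several players. These are the closest results to ours. We show that the conclusion of [4] is reversed under (A1)–(A3) with Gaussian noise.

Other work changes the information or the players. Private information of the leader can restore the value of commitment [6]. A price-setting third party [7] or a cost of observation [8] can obstruct the recovery of the perfectly observed outcome. A noisy duopoly in which the support of the signal moves with the leader's action is treated in [9]. In [10], a follower responds to samples from a committed mixed strategy. Randomized commitments in finite signaling games are studied in [11].

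Our proof uses classical tools. Exponentially accurate solutions obtained by truncating an expansion are familiar from analytic microlocal analysis [12]. The integration by parts is of Stein's type [13]. We also use harmonic majorization and the Hardy–Littlewood maximal theorem [14].

### C. Two Motivating Setups

*1) Deceptive Transmitter:* Figure 1 of [1] considers a transmitter who prefers wrong decisions. There, before relabeling, $\tau=0.75$, $k_0\approx-0.058$ and $k_1\approx-0.130$. This transmitter benefits from committing to the small separation $d^*\approx0.47$.

*2) One-Sided Transmitter Cost:* Let $\tau>1$ and $k_0<0=k_1$, so that the transmitter only wants to raise the false alarm probability. Commitment to $d^*=\min\{D,\sqrt{2\ell}\}$ gives a positive payoff, whereas silence gives zero.

### D. Contributions

1. Under (A1)–(A3), all exact equilibria stay a fixed amount below $V^*$ when the Gaussian noise is small. No linearity, separability or global monotonicity of the payoffs is required.
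2. With $C^\infty$ payoffs in place of analytic ones, $V^*$ can be approached along a sequence of noise levels.
3. For antipodal signaling with $\tau\ne1$ and $k_0+k_1\ne0$, pilots fail to recover the Stackelberg risk in exactly one of the four cells of [1, Table I]. For the one-sided cost, the entire benefit of commitment is lost for every $n$.

Sections II, III and IV prove these results in order, and Section V concludes.

## II. ANALYTIC GAME ANALYSIS

**Theorem II.1.** *Under (A1)–(A3), there are $c_0>0$ and $m_0$ such that, for all $m\ge m_0$, every equilibrium of $\mathcal G_m$ has payoff $v\le V^*-c_0$.*

**Remark II.1.** If $d^*$ is interior, then up to reflection (A3) only requires $U_d(d^*,t^*)\neq0$. For example, the theorem covers the quantity duopoly $U=d(1-d-t)$, $W=t(1-d-t)$ on $[0,1]^2$. Its Stackelberg profit $1/8$ is therefore not a limit of equilibrium profits.

The proof constructs a reference prior whose best response makes the leader almost indifferent near $d^*$. The equilibrium conditions force the true posterior mean to agree with the reference one to exponential accuracy. Such agreement is impossible when $v\to V^*$.

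We call a quantity *negligible* if it is $O(e^{-cm})$ for some $c>0$, uniformly over the stated range. We write $\simeq$ for equality up to a negligible term.

### A. Auxiliary Results

Call $d_0$ *$\theta$-heavy* if $\mu([d_0-\theta,d_0+\theta])\ge e^{-\theta^2m}$. Covering $[0,D]$ by intervals of length $\theta$ shows that the remaining points have total mass at most $\lceil D/\theta\rceil e^{-\theta^2m}$.

**Lemma II.1.** *Assume (A1), and fix a metric for the topology of $\mathcal T$. There is a function $\varpi(\theta)$, tending to $0$ with $\theta$, for which the following holds when $m$ is large in terms of $\theta$. If $t(\cdot)$ is a best response to $\mu$ and $d_0$ is $\theta$-heavy, then $t(x)$ is within $\varpi(\theta)$ of $T(d_0)$ for $|x-d_0|\le\theta$, and $|u(d_0)-V(d_0)|\le\varpi(\theta)$.*

*Proof.* For such $x$, the posterior probability of $|d-d_0|>5\theta$ is at most $e^{-8\theta^2m}/e^{-3\theta^2m}$. Compactness, continuity of $W$ and uniqueness of $T$ give the first claim, uniformly in $d_0$ and $\mu$. Under action $d_0$, the event $|X-d_0|\le\theta$ has probability tending to one. This gives the second claim. ∎

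The next lemma produces both parts of the reference solution.

**Lemma II.2.** *Let $\Phi_m(y,z)$ be holomorphic on a fixed neighborhood of the origin and real at real points. Suppose that $\Phi_m\to\Phi$ uniformly, where $\Phi=0$ and $\Phi_y\Phi_z\ne0$ at the origin. Prescribe one of two functions $A,B$ to be the identity. Then, for large $m$, one can choose a real polynomial for the other and a holomorphic $\Xi$ such that*
$$\Phi_m(y,B(z))\simeq\big(y-A(z)+m^{-1}\partial_z\big)\,\Xi(y,z) \tag{3}$$
*on a fixed polydisc, on which $A,B,\Xi$ are bounded uniformly in $m$. Along a subsequence, $A$ and $B$ converge uniformly near $0$ to functions that vanish at $0$ and satisfy $\Phi(A,B)=0$.*

*Proof.* Write $\Phi_m=\sum_k y^k\Phi_{m,k}(z)=\sum_{k,j}c_{kj}y^kz^j$, where $|c_{kj}|\le Cr_0^{-k-j}$ for a fixed $r_0>0$.

Fix a small $r>0$ and put $K=\lfloor r^2m\rfloor$. Work in the Banach algebra $\mathcal P=\mathbb R[z]/(z^{K+1})$, with norm $\|\sum g_jz^j\|=\sum|g_j|r^j$. On representatives of degree at most $K$, the operator $m^{-1}\partial_z$ has norm at most $K/(mr)\le r$.

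Let $L=A-m^{-1}\partial_z$, acting on $\mathcal P$. Since $L1=A$, the equation $\sum_kL^k\Phi_{m,k}(B)=0$ reads
$$c_{00}+c_{10}A+c_{01}B+\sum_{k+j\ge2}c_{kj}L^kB^j=0. \tag{4}$$
Here $c_{00}\to0$, while $c_{10}$ and $c_{01}$ have nonzero limits. Restrict the unknown polynomial to the ball of radius $C_1r$, with $C_1$ a large fixed constant. On this ball, the last sum is $O(r^2)$ and has Lipschitz constant $O(r)$, uniformly in $m$. For small $r$ and large $m$, the contraction principle therefore solves (4).

Define $\Xi_k=\sum_{j>k}L^{j-k-1}\Phi_{m,j}(B)$. Then $\|\Xi_k\|\le Cr_0^{-k}$, and $\Xi_{-1}=0$ by (4). Also $\Phi_{m,k}(B)=\Xi_{k-1}-L\Xi_k$. Hence $\Xi=\sum_{k\ge0}y^k\Xi_k$ satisfies (3) exactly modulo $z^{K+1}$.

As a function, the difference of the two sides of (3) is uniformly bounded for $|y|\le r_0/2$, $|z|\le r$. By the Schwarz lemma, it is $O(2^{-K})$ for $|z|\le r/2$. This proves (3).

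Finally, substitute $y=A(z)$ in (3) and apply Montel's theorem. The limits satisfy $\Phi(A,B)=0$. Their values at $0$ are $O(r)$ and one of them is zero, so both are zero when $r$ is small. ∎

The last lemma converts bounds on real averages into complex bounds.

**Lemma II.3.** *Let $g$ be holomorphic near $|z|\le r$, with $|g|\le Se^{\lambda r}$ on this disc, where $S,\lambda>0$. Suppose that $\frac1{2s}\int_{-s}^s|g|\le S$ for $0<s\le r$. Then $|g(z)|\le CSe^{C\lambda|z|}$ for $|z|\le r$, with an absolute constant $C$.*

*Proof.* Take $S=1$. The function $\psi=\ln^+|g|$ is subharmonic, and $\psi\le\min\{|g|,\lambda r\}$. Let $P_y$ be the Poisson kernel of the half-plane. Harmonic majorization in each half-disc gives, for $|x+iy|\le r/2$ and $y\neq0$,
$$\psi(x+iy)\le\int_{-r}^rP_{|y|}(x-\xi)|g(\xi)|\,\mathrm d\xi+C\lambda|y|,$$
because the semicircle has harmonic measure $O(|y|/r)$.

For $0<|y|\le s\le r/3$, we have $\int_{-s}^sP_{|y|}(x-\xi)\,\mathrm dx\le C/(1+\xi^2/s^2)$. A dyadic decomposition and the hypothesis give
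$$\int_{-r}^r\frac{|g(\xi)|}{1+\xi^2/s^2}\,\mathrm d\xi\le Cs .$$
Thus the average of $\psi$ over the square $[-s,s]^2$ is at most $C(1+\lambda s)$.

For $0<|z|\le r/6$, take $s=2|z|$ and apply the submean inequality on the disc of radius $|z|$ about $z$. This gives $\psi(z)\le C(1+\lambda|z|)$. For $|z|>r/6$, the assumed bound suffices. ∎

### B. Proof of Theorem II.1

Suppose that a sequence of equilibria with $m\to\infty$ has $\liminf v\ge V^*$. We pass to subsequences when needed.

Translate so that $d^*=t^*=0$, and write $p$ for the action and $q$ for the observation. Derivatives without arguments are evaluated at the origin. By the implicit function theorem, $T$ is analytic near $0$. Actions slightly below $0$ are feasible, so $V'=U_d+U_tT'\ge0$. Hence
$$\beta\triangleq U_tT'>0,\qquad\gamma\triangleq-U_d/\beta>0 .$$

**Step 1: Concentration.** For each $\theta$, some support point is $\theta$-heavy when $m$ is large. Lemma II.1 therefore gives $v\to V^*$.

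Given $\eta>0$, the same lemma and uniqueness of $d^*$ show that, for small $\theta$ and large $m$, no support point with $|p|\ge\eta$ is $\theta$-heavy. Thus
$$\mu(|p|\ge\eta)\simeq0\quad\text{for each fixed }\eta>0. \tag{5}$$

**Step 2: A reference response and a reference prior.** Apply Lemma II.2 to $U(y,z)-v$ with $A$ the identity, and call the resulting polynomial $\bar t$. Apply it again to $W_t(z,\bar t(y))$ with $B$ the identity, and call the resulting polynomial $H$. We obtain
$$U(p,\bar t(q))-v\simeq(p-q+m^{-1}\partial_q)\,\Xi_1(p,q), \tag{6}$$
$$W_t(p,\bar t(q))\simeq(q-H(p)+m^{-1}\partial_p)\,\Xi_2(q,p). \tag{7}$$
The first limit satisfies $U(q,\bar t_\infty(q))=V^*$, so $\bar t_\infty'(0)=-U_d/U_t\neq0$. Together with $W_{dt}=-T'W_{tt}\ne0$, this justifies the second application. The second limit satisfies $\bar t_\infty\circ H_\infty=T$, so $H_\infty'(0)=1/\gamma$.

Fix a small $\rho>0$ such that (6) and (7) hold, all their ingredients are holomorphic and uniformly bounded, and $|H'-1/\gamma|\le1/(2\gamma)$, for arguments of modulus at most $3\rho$.

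On the real line, redefine $\bar t=0$ outside $[-\rho,\rho]$, and put
$$\bar u(p)=\int U(p,\bar t(q))\phi_m(q-p)\,\mathrm dq .$$
After multiplication by $\phi_m(q-p)$, the right side of (6) becomes $m^{-1}\partial_q(\Xi_1\phi_m)$. The error in (6) is holomorphic in $p$, so its derivative is also negligible. Therefore
$$\bar u(p)\simeq v,\qquad\bar u'(p)\simeq0\qquad(|p|\le\rho/2). \tag{8}$$

Let $\Psi(p)=\int_0^pH$. Define the reference posterior by
$$F_\nu(z)=\int_{-\rho}^{\rho}e^{m(pz-\Psi(p))}\mathrm dp,\qquad
\langle g\rangle_\nu=\frac1{F_\nu(q)}\int_{-\rho}^\rho g(p)e^{m(pq-\Psi(p))}\mathrm dp .$$
For complex $z$ in a sufficiently small fixed disc, let $p_z=H^{-1}(z)$. Move the path of integration to the horizontal segment through $p_z$. The real part of the exponent falls quadratically along this segment, and the two short connecting segments contribute exponentially less. Laplace's method gives, uniformly in $z$,
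$$F_\nu(z)=\sqrt{\frac{2\pi}{mH'(p_z)}}\;e^{m(zp_z-\Psi(p_z))}(1+o(1)).$$
Hence $G\triangleq F_\nu'/(mF_\nu)$ is holomorphic on a fixed disc and converges uniformly to $G_\infty=H_\infty^{-1}$. In particular,
$$G_\infty(0)=0,\qquad G_\infty'(0)=\gamma,\qquad U\big(q,T(G_\infty(q))\big)=V^*. \tag{9}$$

For real $q$ near $0$, the reference posterior density at $\pm\rho$ is negligible. Integration by parts and (7) give
$$\big\langle(q-H)g+g'/m\big\rangle_\nu\simeq0,\qquad\big\langle W_t(\cdot,\bar t(q))\big\rangle_\nu\simeq0, \tag{10}$$
where the first relation holds for uniformly bounded $C^1$ functions $g$.

**Step 3: The discrepancy is not negligible.** Fix a small $\eta>0$ and put $I=[-\eta,\eta]$. From now on, the constants in $C$ and $O(\cdot)$ are independent of $\eta$ and $m$, and $m$ is large in terms of $\eta$. The rates of negligible terms may depend on $\eta$.

Let $\langle\cdot\rangle_\mu$ denote the posterior expectation at $q$ for $\mu$ restricted to $I$. Define
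$$F(z)=\int_Ie^{m(pz-p^2/2)}\mu(\mathrm dp),\qquad f=\phi_mF,\qquad b=\frac{F'}{mF}=\langle p\rangle_\mu,$$
$$h=b-G,\qquad a=h\sqrt f\,\mathbf 1_I,\qquad\varepsilon=\|a\|_2 .$$
Thus $f\le\sqrt m$ is the density of the observation restricted to $p\in I$, and $h$ is the difference of the two posterior means. We have $|G(z)|\le C\eta$ for $|z|\le2\eta$. On $I$,
$$|h|\le C\eta,\qquad(\ln f)'=m(b-q),\qquad|(\ln f)'|\le2\eta m. \tag{11}$$

We claim that
$$\varepsilon\ge e^{-o(m)}. \tag{12}$$
Otherwise $\varepsilon\le e^{-cm}$ along a subsequence. Choose a small $\theta\in(0,\eta)$ with $\theta^2<c$. By (5), $f\ge e^{-\theta^2m}$ on $[0,\theta]$, so $\int_0^\theta|h|\to0$.

If $d^*$ is the right endpoint, then $b\le0$, whereas $G_\infty>0$ on $(0,\theta]$. This is a contradiction.

If $d^*$ is interior, then $V(q)\le V^*$, (9) and $\beta>0$ imply $G_\infty(q)\ge q$ on $[0,\theta]$. Hence
$$\frac1m\ln\frac{f(\theta)}{f(0)}=\int_0^\theta(h+G-q)\,\mathrm dq\ge-o(1).$$
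But (5) gives $f(0)\ge e^{-o(m)}$ and $f(\theta)\simeq0$. This proves (12).

**Step 4: Comparison of the two posteriors.** Let $Ma(q)=\sup_{s>0}\frac1{2s}\int_{q-s}^{q+s}|a|$, and put
$$\omega(q)=\frac{\eta\,Ma(q)+\varepsilon}{\sqrt{f(q)}}.$$
The maximal theorem, $\|Ma\|_2\le C\|a\|_2$, gives
$$\int_I\omega^2f\le C\eta\,\varepsilon^2. \tag{13}$$

Call $q\in I$ *regular* if $f(q)>\varepsilon^2$. By (5) and (12), regular points satisfy $|q|\le\eta/2$. At these points $\eta|h|\le\omega$, and every negligible term is eventually smaller than $\omega$.

We claim that, at regular points,
$$\langle g\rangle_\mu-\langle g\rangle_\nu=g'(0)\,h+O(\omega) \tag{14}$$
for every holomorphic $g$ bounded by $1$ on $|p|\le2\rho$.

*Case 1: $f(q)\le m^2\varepsilon^2$.* Here $1/m\le\omega$. The posterior variance $\Sigma=b'/m$ satisfies $|\Sigma'|\le2\eta m\Sigma$, because $\Sigma'/m$ is the third central moment. So both $\Sigma$ and $f$ vary by bounded factors on $[q,q+1/(\eta m)]$. For $0\le y\le1/(\eta m)$,
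$$my\,\Sigma(q)\le C\big(b(q+y)-b(q)\big)\le C\big(|h(q+y)|+|h(q)|+y\big).$$
Averaging over $y$ gives $\Sigma(q)\le C(\eta Ma/\sqrt f+1/m)\le C\omega$. The reference variance is $G'/m=O(\omega)$. Taylor expansion about the two means now gives
$$\langle g\rangle_\mu-\langle g\rangle_\nu=g(b)-g(G)+O(\omega)=\big(g'(0)+O(\eta)\big)h+O(\omega),$$
which is (14).

*Case 2: $f(q)>m^2\varepsilon^2$.* Put
$$\kappa=\ln\frac{\sqrt{f(q)}}{\varepsilon\sqrt m},\qquad r=\frac{\kappa}{2\eta m},\qquad R(z)=\frac{F(q+z)F_\nu(q)}{F(q)F_\nu(q+z)} .$$
Then $\kappa>\frac12\ln m$, and $r\to0$ by (12). By (11), $f\ge m\varepsilon^2e^\kappa$ on $[q-r,q+r]$. Since $(\ln R)'(z)=mh(q+z)$, the Cauchy–Schwarz inequality gives
$$|\ln R(z)|\le\sqrt{2rm\,e^{-\kappa}}=\sqrt{\kappa e^{-\kappa}/\eta}=o(1)\qquad(-r\le z\le r).$$

Consider the holomorphic function
$$\Gamma(z)=\sqrt{f(q)}\;\frac{R'(z)}m\,\exp\Big(\frac m2\int_q^{q+z}(G(\xi)-\xi)\,\mathrm d\xi\Big).$$
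On $[-r,r]$ it equals $a(q+z)\sqrt{R(z)}$. The centered averages of $|\Gamma|$ there are thus at most $2Ma(q)$.

For complex $|z|\le\eta$, the bounds $|p|\le\eta$ and $|G|\le C\eta$ give $|\Gamma(z)|\le C\sqrt{f(q)}\,e^{C\eta m|z|}$. Moreover, $\sqrt{f(q)}\le\varepsilon e^{2\kappa}=\varepsilon e^{4\eta mr}$. Use Lemma II.3 for $|z|\le r$, and these bounds directly for $r\le|z|\le\eta$. The result is
$$|\Gamma(z)|\le C\big(Ma(q)+\varepsilon\big)e^{C\eta m|z|}\qquad(|z|\le\eta).$$
Solving for $R'$ and integrating from $R(0)=1$, we obtain
$$\big|\langle e^{mzp}\rangle_\mu-\langle e^{mzp}\rangle_\nu\big|
=\Big|\frac{F_\nu(q+z)}{F_\nu(q)}\Big|\,|R(z)-1|\le\frac{Cm|z|\,\omega}{\eta}\,e^{C\eta m|z|}.$$
Cauchy's estimate on the circle $|z|=k/(\eta m)$ yields
$$|\langle p^k\rangle_\mu-\langle p^k\rangle_\nu|\le C^k\eta^{k-2}\omega\qquad(2\le k\le\eta^2m).$$

The $k$th Taylor coefficient of $g$ is at most $(2\rho)^{-k}$ in modulus. For small $\eta$, the terms with $2\le k\le\eta^2m$ therefore sum to $O(\omega)$. The terms with $k>\eta^2m$ have a negligible sum, since both moments are at most $\rho^k$ in modulus. The linear term is exactly $g'(0)h$. This proves (14).

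**Step 5: Optimality makes the discrepancy negligible.** Consider first the follower. At a regular point, (5) and (12) show that restricting $\mu$ to $I$ changes the posterior negligibly in total variation. Thus $t(q)$ maximizes $\langle W(\cdot,t)\rangle_\mu$ up to a negligible loss.

For small $\eta$, (A1) and (A2) place $t(q)$ in a fixed interval on which this function is uniformly strongly concave. Consequently $\langle W_t(\cdot,t(q))\rangle_\mu\simeq0$ and $t(q)=O(\eta)$. On the other hand, $\bar t(q)=O(\eta)$, and (10) and (14) give
$$\langle W_t(\cdot,\bar t(q))\rangle_\mu=W_{dt}\,h+O(\omega).$$
By the mean value theorem,
$$t(q)-\bar t(q)=T'h+O(\omega). \tag{15}$$

Now consider the leader. At each support point in $I$, we have $u=v$, and $u'\ge0$ because slightly smaller actions are feasible. By (8), the quantity
$$\frac1m(u-\bar u)'(p)+(p-H(p))(u-\bar u)(p)$$
is nonnegative at these points, up to a negligible error.

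Put $\Delta_q(p)=U(p,t(q))-U(p,\bar t(q))$ and $g_q=(q-H)\Delta_q+\Delta_q'/m$. The displayed quantity equals $\int g_q(p)\phi_m(q-p)\,\mathrm dq$. Integrating against $\mu$ on $I$ gives
$$\int_{\mathbb R}\langle g_q\rangle_\mu\,f(q)\,\mathrm dq\ge-e^{-cm} \tag{16}$$
for some $c>0$. The part outside $I$ is negligible, by (5) and $|g_q|\le C(1+|q|)$.

At a regular point, $g_q$ is holomorphic and $O(|t-\bar t|)$ on $|p|\le2\rho$, and
$$g_q'(0)=(t-\bar t)\big(-U_t/\gamma+O(\eta)\big).$$
Also $\langle g_q\rangle_\nu\simeq0$ by (10). Hence (14) and (15) give
$$\langle g_q\rangle_\mu\simeq-\frac\beta\gamma h^2+O\big(|h|\omega+\omega^2\big). \tag{17}$$
At the other points of $I$ we have $\omega\ge1$, so (17) holds there by boundedness.

Insert (17) into (16), and use (13) with the Cauchy–Schwarz inequality. This gives
$$\Big(\frac\beta\gamma-C\sqrt\eta\Big)\varepsilon^2\le e^{-c'm}$$
for some $c'>0$. For small $\eta$, this contradicts (12). ∎

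## III. SMOOTH GAME ANALYSIS

We next show that Theorem II.1 needs more than smoothness.

**Theorem III.1.** *There is a game with $C^\infty$ payoffs that satisfies (A1)–(A3), except for the analyticity of $U$, and has the following property. For a sequence $m_j\to\infty$, the games $\mathcal G_{m_j}$ have equilibria whose payoffs tend to $V^*$.*

*Proof.* Let $D=1$, $\mathcal T=[-1,3]$ and $W=-(t-2d)^2$. Put $v_j=1-2^{-j}$ for $j\ge1$. Choose smooth functions $\chi_j$ with disjoint supports in $(0,1)$, such that $\chi_j=1$ near $v_j$. Set $L_j=2^j\|\chi_j\|_{C^j}$ and $\psi_j=\chi_j/L_j$, so that $\sum_j\|\psi_j\|_{C^s}<\infty$ for every $s$. We seek
$$U(d,t)=t-d+\sum_kc_k(d)\,\psi_k(t-d).$$

Let $\mu_j$ be $\mathcal N(v_j,1/m_j)$ conditioned on $[0,1]$. The posterior is $\mathcal N((x+v_j)/2,1/(2m_j))$ conditioned on $[0,1]$. The best response $t_j(x)$ is twice its mean and does not depend on $U$. For fixed $j$ and $x$ in a neighborhood of $[0,1]$, the difference $t_j(x)-x-v_j$ is exponentially small in $m_j$.

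With $\mathbb E_d$ denoting expectation under action $d$ in $\mathcal G_{m_j}$, define
$$y_j(d)=L_j\big(v_j-\mathbb E_d[t_j(X)-d]\big),\qquad K_{jk}(d)=L_j\,\mathbb E_d\,\psi_k(t_j(X)-d)-\delta_{jk}.$$
For large $m_j$, the integrand of $K_{jk}$ vanishes whenever $|X-d|$ is below a positive constant depending only on $j$. Differentiating under the integral and using Gaussian tails shows that
$$\|y_j\|_{C^s}+\sum_k\|K_{jk}\|_{C^s}$$
is finite and tends to zero as $m_j\to\infty$, for each fixed $j$ and $s$. Choose $m_j\ge j$ so that this sum is at most a small constant $\epsilon_0<1/2$ when $s=j$.

For each $s$, the sum is then bounded uniformly in $j$. Hence $y(d)\in\ell^\infty$ and the operator $K(d)$ on $\ell^\infty$ depend smoothly on $d$. Put $c=(\mathrm{Id}+K)^{-1}y$. This function is smooth and has $C^1$ norm $O(\epsilon_0)$.

It follows that $U$ is smooth and $C^1$-close to $t-d$. In particular, $V$ is strictly increasing, $(d^*,t^*)=(1,2)$, $V^*=1$ and $U_d<0$. The $j$th row of $(\mathrm{Id}+K)c=y$ says that $\mathbb E_d\,U(d,t_j(X))=v_j$ for every $d$. So $(\mu_j,t_j)$ is an equilibrium with payoff $v_j\to1$. ∎

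**Remark III.1.** For the analytic payoff $U=t-d$, the same strategies are equilibria up to an error that is exponentially small in $m_j$, for each fixed $j$. Theorem II.1 therefore does not extend to approximate equilibria with a polynomially small tolerance.

## IV. BINARY SIGNALING GAME ANALYSIS

We return to the payoffs (2). The choice $\mu=\delta_0$, $t\equiv\infty$ is always a non-informative equilibrium. Let $v_n^*$ be the supremum of the transmitter's equilibrium payoffs with $n$ pilots. Then $V^*-v_n^*$ is the excess of its best equilibrium Bayes risk over its Stackelberg risk.

**Theorem IV.1.** *For antipodal signaling with $0<\tau<\infty$, $\tau\ne1$ and $k_0+k_1\ne0$, the behavior of $v_n^*$ is given by Table I.*

**Table I.** Recovery of the Stackelberg payoff from pilots.

| | $\ln\tau\,(k_0-k_1)<0$ | $\ln\tau\,(k_0-k_1)\ge0$ |
|---|---|---|
| $k_0+k_1<0$ | $\limsup_n v_n^*<V^*$ | $v_n^*\to V^*$ |
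| $k_0+k_1>0$ | $v_n^*\to V^*$ | $v_n^*\to V^*$ |

**Remark IV.1.** The upper left cell contains every case in which the Stackelberg separation of [1] lies strictly between $0$ and $d_{\max}$. With common costs and subjective priors, $k_0,k_1>0$, so the Stackelberg payoff is recovered.

*Proof.* Condition (A1) holds on $\mathcal T=[0,\infty]$, with $T(d)=\ell/d$ and $T(0)=\infty$. Lemma II.1 gives $\limsup v_n^*\le V^*$.

Let $\phi$ be the standard normal density and $J(d)=(2\pi)^{-1/2}e^{-\ell^2/(2d^2)-d^2/8}$. Differentiation gives
$$U_d(d,t)=\tfrac12\phi(t+d/2)\,(w_1e^{td}-w_0),\qquad U_d(d,T(d))=\tfrac12J(d)(k_0+k_1),$$
$$V'(d)=J(d)\Big[\frac{k_0+k_1}2-\frac{\ell(k_0-k_1)}{d^2}\Big],\qquad W_{tt}(d,T(d))=-d\,\phi(\ell/d-d/2).$$

In the upper left cell, $V$ has the unique maximizer
$$d^*=\min\Big\{D,\sqrt{\tfrac{2\ell(k_0-k_1)}{k_0+k_1}}\Big\}>0,$$
and $U_d(d^*,t^*)<0$. Thus (A2) and (A3) hold, and Theorem II.1 applies.

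In the other cells, $V$ is maximized at $0$ or at $D$. If $0$ is a maximizer, the non-informative equilibrium attains $V^*$. It remains to treat $d^*=D$ with $k_0+k_1>0$, that is, $\tau w_1>w_0$.

*Case 1: $w_0\le0$.* The affine function $w_1y-w_0$ is positive on $[1,\tau]$. So $U(\cdot,\ell/D)$ is increasing on $[0,D]$, and $\mu=\delta_D$, $t\equiv\ell/D$ is an equilibrium with payoff $V^*$.

*Case 2: $w_0>0$.* Then $w_1>0$ and $V$ is strictly increasing. We construct an equilibrium in the spirit of [4].

For a probability measure $\mu'$, put $\mu=(\delta_D+\mu')/2$ and let the receiver use (1). The resulting $u(d)$ is jointly continuous in $d$ and $\mu'$, for the weak topology. Map $\mu'$ to the set of probability measures on $\arg\max u$. This correspondence on a compact convex set has a closed graph and nonempty convex values, so it has a fixed point [15]. We show that $D$ maximizes $u$ at this fixed point when $n$ is large.

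Since $\Lambda$ is convex, the threshold $t(x)$ is nonincreasing. Since $U$ decreases in $t$, for $d<d'$ we have
$$u(d')-u(d)\ge\mathbb E_d\big[U(d',t(X))-U(d,t(X))\big].$$
The point $D$ is $\theta$-heavy and $U_d(D,T(D))>0$. By Lemma II.1, $u$ is therefore strictly increasing on $[D-\theta/2,D]$, for a small fixed $\theta$ and large $n$.

Suppose that $D$ is not a maximizer. Then the maximizers lie in $[0,D-\theta/2]$ and carry mass $1/2$. For any fixed $\theta'$ and large $n$, one of them is $\theta'$-heavy. If $\theta'$ is small, its payoff is at most
$$V(D-\theta/2)+\varpi(\theta')<V(D)-\varpi(\theta')\le u(D),$$
a contradiction. Hence $\mu$ is an equilibrium, and its payoff $u(D)$ tends to $V^*$. ∎

### A. Motivating Examples

*1) Deceptive Transmitter:* These parameters lie in the upper left cell of Table I. For all large $n$, every equilibrium risk exceeds the minimum marked in Figure 1 of [1] by at least a fixed positive amount.

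*2) One-Sided Transmitter Cost:* In this setup, the gap equals the whole Stackelberg payoff.

**Theorem IV.2.** *For antipodal signaling with $1<\tau<\infty$ and $k_0<0=k_1$, every equilibrium has $\mu=\delta_0$, for every $n\ge1$.*

*Proof.* Suppose that $\mu\ne\delta_0$. Let $\alpha\in(0,1)$ be the largest false alarm probability of the receiver's test over $d\in[0,D]$. It is attained at every support point of $\mu$.

The mean of $(Y_1,\dots,Y_n,Y)$ is $s_0(d)=\frac d2(1,\dots,1,-1)$ under $\mathcal H_0$ and $s_1(d)=\frac d2(1,\dots,1,1)$ under $\mathcal H_1$. The vector $\xi=(1,\dots,1,n)$ is orthogonal to every $s_0(d)$, and
$$s_1(d)-s_0\Big(\frac{n-1}{n+1}\,d\Big)=\frac d{n+1}\,\xi .$$

Consider the linear test that decides $\mathcal H_1$ when $\sum_jY_j+nY$ exceeds a constant. By orthogonality, the constant can be chosen to give false alarm probability $\alpha$ for all $d$. By the Neyman–Pearson lemma, this test is most powerful at level $\alpha$ for $s_0(\frac{n-1}{n+1}d)$ against $s_1(d)$, for every $d$.

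The receiver's test has level at most $\alpha$ in each of these problems. Under $\mu$, the linear test thus has the same false alarm probability and at least the same detection probability, so it is also Bayes optimal. But it decides $\mathcal H_1$ on a set of positive measure with $Y<0$, where (1) strictly favors $\mathcal H_0$. This is a contradiction. ∎

## V. CONCLUSION

Under (A1)–(A3), arbitrarily small Gaussian observation noise costs the leader a fixed part of its Stackelberg payoff in every exact equilibrium. The statement can fail for $C^\infty$ payoffs. For antipodal binary signaling, outside the boundary cases $\tau=1$ and $k_0+k_1=0$, we identified exactly when pilots can replace commitment in the limit.

The proof does not give a numerical value for the gap, apart from the one-sided case. It also uses a scalar leader action. The game in which the transmitter chooses the two signal levels separately remains open.

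## REFERENCES

[1] S. Sarıtaş, S. Gezici, and S. Yüksel, "Binary signaling under subjective priors and costs as a game," *Proc. IEEE Conf. Decision and Control*, 2018.

[2] S. Sarıtaş, S. Gezici, and S. Yüksel, "Hypothesis testing under subjective priors and costs as a signaling game," *IEEE Trans. Signal Process.*, 2019, arXiv:1906.04577.

[3] K. Bagwell, "Commitment and observability in games," *Games Econ. Behav.*, vol. 8, 1995.

[4] E. van Damme and S. Hurkens, "Games with imperfectly observable commitment," *Games Econ. Behav.*, vol. 21, 1997.

[5] W. Güth, G. Kirchsteiger, and K. Ritzberger, "Imperfectly observable commitments in n-player games," *Games Econ. Behav.*, vol. 23, 1998.

[6] G. Maggi, "The value of commitment with imperfect observability and private information," *RAND J. Econ.*, vol. 30, 1999.

[7] V. Bhaskar, "Commitment and observability in a contracting environment," working paper, University College London, 2008.

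[8] J. Morgan and F. Várdy, "The value of commitment in contests and tournaments when observation is costly," *Games Econ. Behav.*, vol. 60, 2007.

[9] M. Greinecker, M. Meier, and K. Podczeck, "Sequential equilibria in a class of infinite extensive form games," arXiv:2604.25784, 2026.

[10] V. Muthukumar and A. Sahai, "Robust commitments and partial reputation," arXiv:1905.11555, 2019.

[11] E. Kazıklı, S. Gezici, and S. Yüksel, "Truth revelation, information hiding, or misinformation: Characterization of equilibrium outcomes in signaling games," arXiv:2609.05489, 2026.

[12] J. Sjöstrand, "Singularités analytiques microlocales," *Astérisque*, vol. 95, 1982.

[13] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[14] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[15] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.
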